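# Incentive-Aware Synthetic Control Revisited: A Short Proof via Pointwise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control methods require *overlap*: the outcomes of a treated unit must be a linear combination of those of units under control. The main theorem of Ngo, Harris, Agarwal, Syrgkanis and Wu (2026) states that a platform can create overlap through Bayesian incentive-compatible recommendations. We give a short, self-contained proof. The incentive analysis reduces to one pointwise inequality. The statistical analysis, previously imported from the theory of adaptive principal component regression and then inverted, reduces to one matrix identity and Weyl's inequality.

The theorem is false exactly as printed. Its proof uses two conditions that the statement omits, and one margin in its batch size has the wrong sign. We prove the amended theorem for the same algorithm and estimator, with a better coefficient, and show by counterexample that no amendment can be dropped. For a sufficiently accurate estimator, we also recover the printed batch size by lowering the algorithm's gap parameter.

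## 1 Introduction

Online platforms record the outcomes of many *units* over *time*, and often want to know what a unit would have experienced under a different *intervention*. Synthetic control methods (Abadie and Gardeazabal, 2003; Abadie et al., 2010) answer this question from such *panel data*. They fit a treated unit to a set of *donor* units before the intervention and carry the fit forward. This relies on the following condition.

**Unit Overlap Assumption.** *Unit $i$ has overlap under control if there are weights $\omega_j$ on the units $j$ that remain under control such that $\mathbb E[y^{(0)}_{i,t}]=\sum_j\omega_j\,\mathbb E[y^{(0)}_{j,t}]$ at every time $t$.*

When units choose their own interventions, those who favor the treatment may resemble none of the donors. Ngo et al. (2026) therefore let the platform, or *principal*, recommend control to a few such units, hiding these recommendations among many informative ones. Their main result is Theorem 4.1, stated in detail as Theorem C.5. It says that units follow the recommendations if exploration is rare enough, and that overlap results.

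Their proof has three parts. It quotes a nine-term confidence bound for adaptive principal component regression (PCR). It inverts that bound to obtain a failure probability. It then conditions on a clean event and separately bounds a conditional gain and the probability of that gain.

In this work, we replace these steps with two observations.

1. The regression uses only data collected before any recommendation is made, so no adaptive theory is needed. Writing the slope as a combination of the noiseless rows also removes the need to compare singular subspaces.
2. Whenever the estimate is accurate, the principal's rule earns at least as much as a slightly more cautious rule that sees the true treatment outcome. This holds pointwise, so it can simply be integrated.

**Overview of paper.** Section 2 recalls the model. Section 3 proves the regression bound, and Section 4 proves the main theorem. These two sections contain the entire proof, and rely only on three textbook facts listed in Section 2. Section 5 compares our statement with the printed one and gives the counterexamples. Appendix A recovers the printed batch size, and Appendix B gives an explicit number of batches.

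### 1.1 Related work

**Synthetic control and principal component regression.** Agarwal et al. (2020) analyze PCR with a fixed design, and we follow them in projecting the slope onto the row space. Agarwal et al. (2023) treat adaptive designs using martingale concentration and subspace perturbation. Theirs is the bound quoted by Ngo et al., and it covers a more general setting than our Lemma 3.1. We borrow from regularization theory the device of combining a *source condition* with a bound on a spectral filter (Engl et al., 1996).

**Incentivized exploration.** This literature begins with Kremer et al. (2014). The closest earlier argument is the analysis of the detail-free algorithm of Mansour et al. (2020, Section 6 and Appendix A), which assumes independent priors and which Ngo et al. adapt. Hidden exploration, the safety margin, and the idea of comparing estimated events with true ones all come from that work. Our change is to compare payoffs pointwise, as in the analysis of plug-in classifiers (Devroye et al., 1996, Chapter 2). This eliminates the conditioning on a clean event.

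Slivkins (2019, Section 11.4) gives a short analysis for a principal who exploits using posterior means, which does not cover a threshold on a PCR estimate. We use the observation, found there, that only one of the two recommendations needs checking. Ramalingam et al. (2026) and Chakarov et al. (2026) study different models of agent behavior.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_\ell(X)$ for the $\ell$-th largest singular value of $X$. A random variable $\varepsilon$ is $\sigma$-sub-Gaussian if $\mathbb E e^{a\varepsilon}\le e^{a^2\sigma^2/2}$ for all real $a$. We use three standard facts.

- **(F1)** If $\varepsilon$ has independent $\sigma$-sub-Gaussian entries and $w$ is fixed, then $\langle w,\varepsilon\rangle$ is $\sigma\|w\|$-sub-Gaussian. In particular, it exceeds $\kappa\sigma\|w\|$ with probability at most $e^{-\kappa^2/2}$ for $\kappa\ge0$.
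- **(F2)** Weyl's inequality: $|s_\ell(X+W)-s_\ell(X)|\le\|W\|$.
- **(F3)** A $p\times q$ matrix $W$ with independent $\sigma$-sub-Gaussian entries satisfies $\|W\|\le5\sigma\sqrt{p+q+\lambda}$ with probability at least $1-e^{-\lambda}$.

To check the constant in (F3), take $1/4$-nets of the two unit spheres, with at most $9^p$ and $9^q$ points. Then $\|W\|\le2\max a^\top Wb$ over the nets (Vershynin, 2018, Section 4.4). By (F1), the failure probability is at most $9^{p+q}e^{-25(p+q+\lambda)/8}\le e^{-\lambda}$.

### 2.1 The panel data setting

Units arrive one at a time. Unit $i$ spends $T_0$ steps under control, may receive a recommendation $\widehat d_i\in\{0,1\}$, and then picks an intervention for the remaining $T_1=T-T_0$ steps. Here $0$ is control and $1$ is treatment.

**Assumption 2.1 (Latent Factor Model).** *Outcomes are $y^{(d)}_{i,t}=\langle\mathbf u^{(d)}_t,\mathbf v_i\rangle+\varepsilon^{(d)}_{i,t}$, with $|\langle\mathbf u^{(d)}_t,\mathbf v_i\rangle|\le1$. The noise terms are $\sigma$-sub-Gaussian for some $\sigma>0$. They are independent of each other, of the latent factors, and of the unit types.*

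Independence of the noise is implicit in the concentration bounds of Ngo et al.

**Assumption 2.2 (Linear Span Inclusion).** *Each $\mathbf u^{(d)}_t$ with $t>T_0$ lies in the span of $\mathbf u^{(0)}_1,\dots,\mathbf u^{(0)}_{T_0}$.*

Let $z_i\in\mathbb R^{T_0}$ be the pre-intervention outcomes of unit $i$, and let $x_i$ be their noiseless part. Let $\bar y^{(d)}_i$ be the unit's average post-intervention outcome under $d$, and let $Y^{(d)}_i\in[-1,1]$ be its noiseless part.

By Assumption 2.2, $\sum_{t>T_0}\mathbf u^{(1)}_t=\sum_{t\le T_0}\theta^{(1)}[t]\,\mathbf u^{(0)}_t$ for some $\theta^{(1)}$. As in Ngo et al., a bound $\|\theta^{(1)}\|\le\Gamma$ is known. With $\theta=\theta^{(1)}/T_1$ and $\gamma=\Gamma/T_1$, we have

$$Y^{(1)}_i=\langle\theta,x_i\rangle\ \text{ for all } i,\qquad\|\theta\|\le\gamma. \tag{1}$$

### 2.2 Recommendations and beliefs

We write $\Pr_i$ and $\mathbb E_i$ for probability and expectation over unit $i$'s prior on the instance, the noise, and the principal's independent randomization. Put

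$$\mu^{(d)}_i=\mathbb E_iY^{(d)}_i,\qquad\Delta_i=\mu^{(1)}_i-\mu^{(0)}_i.$$

A unit's *type* is the intervention it prefers a priori, so type 1 units have $\Delta_i\ge0$. Let $S$ be the span of the vectors $x_i$ of all type 1 units. Its dimension $r_1$ is known to the principal.

Assumption C.3 of Ngo et al. makes several population-level bounds public. One is a number $\underline\mu$ with $\underline\mu\le\mu^{(0)}_i$ for every type 1 unit. Another is a *fighting chance* bound: $\Pr_i[\mu_i^{(0)}-\bar y_i^{(1)}\ge C]\ge\zeta_C>0$ for some $C\in(0,1)$.

**Definition 2.3 (Bayesian Incentive-Compatibility).** *A policy is BIC for unit $i$ if*

$$\mathbb E_i\big[(Y^{(d)}_i-Y^{(1-d)}_i)\,\mathbf 1\{\widehat d_i=d\}\big]\ge0\qquad\text{for }d\in\{0,1\}.$$

Using $\bar y_i^{(d)}$ in place of $Y_i^{(d)}$ gives the same definition, because the unit's post-intervention noise is centered and independent of $\widehat d_i$. Units follow BIC recommendations.

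## 3 On estimating outcomes under treatment

The first $N_0$ units receive no recommendation, so exactly those of type 1 take the treatment. Let $X$ and $Z$ be the matrices whose rows are their vectors $x_j$ and $z_j$, and let $y$ list their averages $\bar y^{(1)}_j$. Then

$$Z=X+W,\qquad y=X\theta+\xi,$$

where the entries of $W$ are $\sigma$-sub-Gaussian and those of $\xi$ are $\sigma/\sqrt{T_1}$-sub-Gaussian.

Let $Z=\sum_\ell\hat s_\ell\,p_\ell q_\ell^\top$ be a singular value decomposition. For a later unit $i$, PCR with regularization $\rho\ge0$ estimates $Y_i^{(1)}$ by

$$\widehat Y_i=z_i^\top My,\qquad M=\sum_{\ell\le r_1,\ \hat s_\ell>0}\frac{\hat s_\ell}{\hat s_\ell^2+\rho}\,q_\ell p_\ell^\top .$$

Overlap under treatment means that the rows of $X$ span $S$, that is, $s_{r_1}(X)>0$. Like the bound quoted by Ngo et al. (their Theorem C.1), our lemma asks that this singular value be at least twice a bound on the noise.

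**Lemma 3.1.** *Fix $\lambda>0$ and set*

$$U=\sqrt\rho+5\sigma\sqrt{N_0+T_0+\lambda},\qquad R=\sqrt{T_0}+5\sigma\sqrt{1+T_0+\lambda}.$$

*Let $i>N_0$ be a type 1 unit, and suppose that $\Pr_i[s_{r_1}(X)\ge s]\ge1-\delta_0$ for a constant $s\ge2U$. Put $\eta=4\gamma UR/s$ and $\nu=\sigma\gamma+2\sigma R/(s\sqrt{T_1})$. Then for every $\alpha\ge\eta$,*

$$\Pr\nolimits_i\big[|\widehat Y_i-Y^{(1)}_i|>\alpha\big]\le\delta_0+\delta_{PCR}, \tag{2}$$

*where $\delta_{PCR}=2e^{-\lambda}+4e^{-(\alpha-\eta)^2/(2\nu^2)}$.*

*Proof.* Condition on latent factors and types for which $s_{r_1}(X)\ge s$. Then $X$ has rank $r_1$ and row space $S$. Projecting $\theta$ onto $S$ preserves (1) for type 1 units, so we may assume that $\theta=X^\top a$ with $\|a\|\le\gamma/s$.

By (F3), $\|W\|\le U$ and $\|z_i\|\le R$ except with probability $2e^{-\lambda}$. On this event, (F2) gives $\hat s_{r_1}\ge s/2$ and $\hat s_\ell\le U$ for $\ell>r_1$. In particular, $\|M\|\le2/s$.

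The matrix $K=I-MZ$ is symmetric with eigenvalues in $[0,1]$. The singular values of $KZ^\top$ are $\rho\hat s_\ell/(\hat s_\ell^2+\rho)\le\sqrt\rho$ for $\ell\le r_1$, and $\hat s_\ell$ for $\ell>r_1$. Hence $\|KZ^\top\|\le U$. Substituting $X=Z-W$ twice gives

$$h:=MX\theta-\theta=-KZ^\top a+KW^\top a-MW\theta,\qquad\text{so}\qquad\|h\|\le\frac{4\gamma U}{s}.$$

The estimation error is

$$\widehat Y_i-Y^{(1)}_i=z_i^\top h+(z_i-x_i)^\top\theta+z_i^\top M\xi .$$

The first term has absolute value at most $\eta$. Let $\kappa=(\alpha-\eta)/\nu$. Apply (F1) to the second term directly, and to the third given $(Z,z_i)$, which is independent of $\xi$. Except with further probability $4e^{-\kappa^2/2}$, their absolute values are at most $\kappa\sigma\gamma$ and $2\kappa\sigma R/(s\sqrt{T_1})$. The three bounds sum to $\eta+\kappa\nu=\alpha$. ∎

The lemma gives the failure probability directly at a chosen radius, such as the radius $C/2$ used by Ngo et al. No inversion is needed.

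For example, suppose that $s\asymp\sqrt{N_0T_0}$, $\gamma=O(T_0^{-1/2})$, $\sigma,\rho=O(1)$ and $\lambda=\min\{N_0,T_0\}$. Then $\eta+\nu=O(\lambda^{-1/2})$, so $\delta_{PCR}=e^{-\Omega(\lambda)}$ at any fixed radius. The term $\sigma\gamma$ comes from the new unit's own noise and does not shrink with $N_0$. The same term appears in the original bound.

## 4 Incentivized exploration for synthetic control

> **Algorithm 1** (Ngo et al., 2026). *Input:* first stage length $N_0$, batch size $L$, number of batches $B$, gap $C\in(0,1)$.
>
> 1. Let the first $N_0$ units choose freely, and fit PCR to those who take the treatment.
> 2. In each of the next $B$ batches of $L$ units, select one *explore* position uniformly at random.
> 3. Recommend control to unit $i$ if it is in the explore position or if $\widehat Y_i\le\underline\mu-C$. Otherwise, recommend the treatment.

The original proof uses the following condition in its first display, where it replaces a conditional mean under control by the prior mean.

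**Assumption 4.1 (Independent Beliefs).** *Every type 1 unit $i>N_0$ has $\mathbb E_i[Y^{(0)}_i\mid\widehat Y_i]=\mu^{(0)}_i$.*

This holds, for example, if the unit knows its own latent factor and regards the post-intervention control factors as independent of the rest of the instance.

**Theorem 4.2 (Informal; detailed version in Theorem 4.3).** *Suppose that beliefs are independent and that control has a fighting chance. If the first stage yields an accurate estimate and $L$ is large enough, then Algorithm 1 is BIC for type 1 units. If $B$ is also large enough, then all type 1 units have overlap under control with high probability.*

**Theorem 4.3.** *Suppose that Assumptions 2.1, 2.2 and 4.1 hold. Let $\alpha\in[0,C]$, $\delta_0$ and $\delta_{PCR}$ be any constants that satisfy (2) for all type 1 units $i>N_0$, such as those of Lemma 3.1. For $\delta_\varepsilon\in(0,1)$, put*

$$\beta=\sigma\sqrt{2\log(1/\delta_\varepsilon)/T_1},\qquad\delta=\delta_0+\delta_{PCR}+\delta_\varepsilon .$$

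*Algorithm 1 is BIC for all type 1 units if, for each such unit $i>N_0$, the denominator below is positive and*

$$L\ \ge\ 1+\frac{\mu^{(1)}_i-\mu^{(0)}_i}{(C+\alpha)\,\Pr_i\big[\underline\mu-\bar y^{(1)}_i\ge C+\alpha+\beta\big]-2\delta}. \tag{3}$$

*Moreover, suppose that $B$ is large enough that, with probability at least $1-\delta$, the vectors $x_j$ of the type 1 units recommended control have rank $r_1$. Then with probability at least $1-\delta$, all type 1 units have overlap under control.*

*Proof.* Fix a type 1 unit $i>N_0$ and drop the index. Define

$$G=\mu^{(0)}-Y^{(1)},\qquad A=\{\widehat Y\le\underline\mu-C\},\qquad F=\{Y^{(1)}\le\underline\mu-C-\alpha\}.$$

*The pointwise comparison.* If $|\widehat Y-Y^{(1)}|\le\alpha$, then $F$ implies $A$. In the same case $A$ implies $G\ge0$, because $\alpha\le C$ and $\underline\mu\le\mu^{(0)}$. Since $|G|\le2$, every realization satisfies

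$$G\,\mathbf 1_A\ \ge\ G\,\mathbf 1_F-2\cdot\mathbf 1\{|\widehat Y-Y^{(1)}|>\alpha\}. \tag{4}$$

On $F$ we have $G\ge C+\alpha$. By (F1), $Y^{(1)}\le\bar y^{(1)}+\beta$ except with probability $\delta_\varepsilon$, so

$$\Pr[F]\ge\Pr[\underline\mu-\bar y^{(1)}\ge C+\alpha+\beta]-\delta_\varepsilon .$$

Take expectations in (4), and use (2) and $C+\alpha\le2$. This shows that $\mathbb E[G\mathbf 1_A]$ is at least the denominator in (3).

*Incentives.* Assumption 4.1 gives $\mathbb E[(Y^{(0)}-Y^{(1)})\mathbf 1_A]=\mathbb E[G\mathbf 1_A]$. The unit is in the explore position with probability $1/L$, independently of $(Y^{(0)},Y^{(1)},\widehat Y)$. Therefore

$$V:=\mathbb E\big[(Y^{(0)}-Y^{(1)})\mathbf 1\{\widehat d=0\}\big]=\frac{(L-1)\,\mathbb E[G\mathbf 1_A]-\Delta}{L}, \tag{5}$$

which is nonnegative by (3). For the other recommendation,

$$\mathbb E\big[(Y^{(1)}-Y^{(0)})\mathbf 1\{\widehat d=1\}\big]=\Delta+V\ge0.$$

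*Overlap.* The type 1 units $j$ that are recommended control therefore take it. If their vectors have rank $r_1$, then every type 1 unit $i$ has $x_i=\sum_j\omega_jx_j$ for some weights. Thus $\mathbf v_i-\sum_j\omega_j\mathbf v_j$ is orthogonal to $\mathbf u^{(0)}_t$ for $t\le T_0$. By Assumption 2.2, it is orthogonal to $\mathbf u^{(0)}_t$ for all $t$, which is overlap under control. ∎

The principal can choose $L$ from public bounds alone. Suppose that $\Pr_i[\underline\mu-\bar y_i^{(1)}\ge C']\ge\zeta>0$ for all type 1 units. If $\alpha\le C$, $C+\alpha+\beta\le C'$ and $\delta\le C\zeta/4$, then every $L\ge1+4/(C\zeta)$ satisfies (3).

The theorem accepts any valid confidence radius, so it does not depend on how the constants of Lemma 3.1 compare with the original ones. For a radius computed from the data, take $\alpha$ to be a bound on it and include the probability of exceeding that bound in $\delta_0$.

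## 5 The necessity of the amendments

In our notation, Theorem C.5 of Ngo et al. asserts BIC whenever every type 1 unit satisfies

$$L\ \ge\ 1+\frac{\mu^{(1)}_i-\mu^{(0)}_i}{g\,\Pr_i\big[\mu^{(0)}_i-\bar y^{(1)}_i\ge g\big]-2\delta},\qquad g=C-\alpha-\beta. \tag{6}$$

We read this as requiring $g$ and the denominator to be positive. Theorem 4.3 makes three amendments.

- **(a)** The margin inside the probability is $C+\alpha+\beta$ instead of $C-\alpha-\beta$.
- **(b)** That margin is measured from $\underline\mu$, the number the algorithm uses. The original proof treats $\underline\mu$ and $\mu_i^{(0)}$ as equal.
- **(c)** Assumption 4.1 is stated as a hypothesis.

Elsewhere, Theorem 4.3 is stronger. The coefficient $C-\alpha-\beta$ becomes $C+\alpha$, the requirement $\alpha+\beta<C$ becomes $\alpha\le C$, and the overlap probability $1-2\delta$ becomes $1-\delta$.

**Theorem 5.1.** *The printed statement is false, and it remains false if only two of (a), (b) and (c) are made.*

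*Proof.* Let $T_0=T_1=N_0=m$ be large and even, and let the types alternate. Type 1 units have $\mathbf v=(1,0)$, and type 0 units have $\mathbf v=(0,1)$. Set

$$\mathbf u_t^{(0)}=(1,(-1)^t)\quad(t\le m),\qquad\mathbf u_t^{(d)}=(Y^{(d)},-d)\quad(t>m),$$

where $(Y^{(0)},Y^{(1)})$ is drawn from a common prior specified below. Assumption 2.2 holds, and we may take $\Gamma=\sqrt{2m}$ for both interventions. Take the noise to be zero, which is allowed with $\sigma=1$, and fix $\rho$.

The matrix $Z=X$ consists of ones. Hence $r_1=1$, $s_1(X)=m/\sqrt2$, $\delta_0=0$, and

$$\widehat Y=\frac{m^2}{m^2+2\rho}\,Y^{(1)}.$$

Let $C=1/2$ and $\beta=1/8$, so that $\delta_\varepsilon=e^{-m/128}$. Take $\delta_{PCR}$ to be the value displayed in Theorem C.5, which is calibrated to the radius $C/2$. On this family, the original formulas give $\delta_{PCR}=e^{-\Theta(m)}$ and $\alpha\to1/4$. We use only that $\delta\to0$ and that eventually $\alpha\le0.3$. Thus

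$$0.075\le g\le0.375,\qquad C+\alpha+\beta\le0.925 .$$

Each prior below satisfies the fighting chance condition with $C=1/2$.

*Without (a).* Let $Y^{(0)}=\underline\mu=0$. Let $Y^{(1)}$ equal $1$, $-0.4$ and $-1$ with probabilities $0.49$, $0.5$ and $0.01$. Then $\Delta=0.28$ and the probability in (6) is $0.51$, so (6) permits $L=10$ for large $m$. However, $A=\{Y^{(1)}=-1\}$ for large $m$, and (5) gives $10V=9(0.01)-0.28<0$.

*Without (b).* Keep this prior, but use the valid lower bound $\underline\mu=-1$. We have $\Pr[\mu^{(0)}-\bar y^{(1)}\ge C+\alpha+\beta]=0.01$, so a finite $L$ is permitted for large $m$. However, $A$ is empty, and $V=-\Delta/L<0$ for every $L$.

*Without (c).* Let $Y^{(1)}=\pm0.98$ with equal probability, let $Y^{(0)}=Y^{(1)}-0.02$, and let $\underline\mu=\mu^{(0)}=-0.02$. The probability in (3) is $1/2$, so a finite $L$ is permitted for large $m$. However, control is worse in every realization, so recommending it is never BIC. ∎

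## 6 Conclusion

The guarantee for incentive-aware synthetic control follows from a fixed-design regression bound and the pointwise inequality (4). The proof needs no martingale concentration, subspace perturbation theorem, or inversion of a confidence radius. The three amendments to the statement are each forced by a counterexample. Since the incentive argument uses the estimator only through (2) and Assumption 4.1, it applies to other first-stage estimators as well. We have not treated the extension to more than two interventions.

## A Appendix for Section 5: Recovering the printed batch size

If the estimate is somewhat more accurate, one can keep formula (6) unchanged and lower the algorithm's gap instead of making amendment (a).

**Proposition A.1.** *Suppose that Assumptions 2.1, 2.2 and 4.1 and the bound (2) hold. Suppose also that $\underline\mu=\mu_i^{(0)}$ for all type 1 units and that $3(\alpha+\beta)\le C<1$. If $L$ satisfies (6) with positive denominators, then Algorithm 1 with gap $C/3$ is BIC for all type 1 units.*

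*Proof.* Since $\alpha\le C/3$, inequality (4) holds with $F=\{G\ge C/3+\alpha\}$. Let $\bar\varepsilon=\bar y^{(1)}-Y^{(1)}$ and $\widetilde G=G-\bar\varepsilon=\mu^{(0)}-\bar y^{(1)}$.

On $F$ we have $G\ge\beta$, so the negative part of $\widetilde G$ is at most $(\bar\varepsilon-\beta)_+$. Also, $\widetilde G\ge g$ and $\bar\varepsilon\ge-\beta$ together imply $F$, because $g-\beta\ge C/3+\alpha$. Since $\bar\varepsilon$ is centered and independent of $F$,

$$\mathbb E[G\mathbf 1_F]=\mathbb E[\widetilde G\mathbf 1_F]\ge g\big(\Pr[\widetilde G\ge g]-\delta_\varepsilon\big)-\mathbb E(\bar\varepsilon-\beta)_+ .$$

A positive denominator in (6) forces $\delta_\varepsilon<1/2$. By (F1) and $\beta<1$,

$$\mathbb E(\bar\varepsilon-\beta)_+\le\int_0^\infty e^{-T_1(\beta+u)^2/(2\sigma^2)}\,du\le\frac{\delta_\varepsilon\sigma^2}{T_1\beta}=\frac{\delta_\varepsilon\,\beta}{2\log(1/\delta_\varepsilon)}\le\delta_\varepsilon .$$

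As $g<1$, inequality (4) now gives $\mathbb E[G\mathbf 1_A]\ge g\Pr[\widetilde G\ge g]-2\delta$. This is the denominator in (6), and (5) completes the proof as before. ∎

## B Appendix for Section 4: The number of batches

Like the original theorem, Theorem 4.3 specifies $B$ through a rank condition. For independent arrivals, this condition can always be met.

**Proposition B.1.** *Fix the time factors, and suppose that units are drawn i.i.d. Let $S$ be the span of the support of $x$ among type 1 units, and put*

$$p=\inf_{w\in S,\ \|w\|=1}\Pr[\text{the unit has type 1 and }\langle w,x\rangle\ne0].$$

*Then $p>0$, and the rank condition of Theorem 4.3 holds whenever $B\ge\frac2p\big(r_1+\log\frac1\delta\big)$.*

*Proof.* The displayed probability is positive for each $w$, and it is lower semicontinuous in $w$ by Fatou's lemma. It therefore attains a positive minimum on the sphere.

Let $k_b$ be the codimension in $S$ of the span of the type 1 explore units in the first $b$ batches. Given the past, if $k_b\ge1$, the next explore unit lowers the codimension with probability at least $p$. Doing so at least halves $2^{k_b}-1$. Hence

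$$\Pr[k_B\ge1]\le\mathbb E[2^{k_B}-1]\le2^{r_1}(1-p/2)^B\le\delta .$$

Every explore unit is recommended control, so $k_B=0$ implies the required rank. ∎
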